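\documentclass[a4paper]{jpconf}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ft}{\mathbb{F}_2}
\DeclareMathOperator{\artanh}{artanh}
\begin{document}
\title{How far multipoint corrections can improve belief propagation: the minimax error of $k$-index schemes at bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belief propagation can be corrected by multipoint cavity correlations, and the correction can be nested.
We study the worst-case limit of such improvements.
We treat all schemes that can be written with $k$ site indices and use neither randomness nor the labels of the sites.
The multipoint corrections have this form when they are run with parallel updates from a label-independent start.
Consider Ising models with at most $N$ spins, degree at most $\Delta\ge3$ and $|J_{ij}|\le1$ at a fixed temperature, and let $m_*$ be the spontaneous magnetization of the $\Delta$-regular Bethe lattice.
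For ferromagnets in non-negative fields, the least worst-case error in the magnetization tends to $m_*/2$ when $k\to\infty$ with $k\le c\ln N$, for a constant $c>0$.
For couplings and fields of both signs it tends to $m_*$ when $k\to\infty$ with $k=o(N)$.
Both limits are reached by schemes that see only a neighborhood of the site.
The lower bounds need no complexity assumption, and the first one holds although Monte Carlo methods solve the same problem in polynomial time.
For every $k$ we also construct two decorated square lattices whose critical temperatures differ, but on whose finite tori every $k$-index scheme gives the same mean magnetization.
\end{abstract}

\section{Introduction}
In the inverse Ising problem one fits couplings and fields to observed magnetizations and correlations.
Each step of the usual fitting procedure calls for a solution of the forward problem, that is, for the expectation values in a given model.
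Belief propagation supplies them cheaply.
Its error comes from one assumption: the neighbors of a spin are treated as independent once that spin has been removed.

Several methods restore the neglected correlations.
The loop calculus expands the partition function around a Bethe solution \cite{CC}.
Montanari and Rizzo instead estimate the cavity correlations by linear response and insert them into exact consistency equations \cite{MR}; see also \cite{PS,MK}.
Their correction can be applied recursively, at a cost of order $N^{r+1}$ for depth $r$ \cite{MR,RWK}.
Ohzeki made the first-order correction explicit for cavity correlations of any number of points, in the presence of a field \cite{Ohzeki}.
He observed improved critical points and suggested that a systematic inclusion of higher correlations leads to the exact values.
This raises the question of how much the whole program can achieve, whatever truncation or resummation is used.

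The known results leave the most basic case open.
Above the critical temperature of the Bethe lattice, Weitz's recursion approximates the magnetization on every graph whose degrees do not exceed that of the lattice \cite{Weitz,ZLB}.
Below it, approximating the partition function of an antiferromagnet is intractable unless $\mathrm{NP}=\mathrm{RP}$ \cite{SlySun}, and related hardness results hold for observables \cite{GSV}.
No such argument is available for ferromagnets in non-negative fields, which can be sampled in polynomial time at all temperatures \cite{JS,RW}.
Midha et al.\ show that the loop-decay condition for the cluster expansion around a Bethe solution fails at criticality, and they stress the difficulty of choosing the right solution \cite{Midha}.
These observations concern one particular expansion.

Limits on all label-independent methods are studied in logic.
Cai, F\"urer and Immerman constructed graphs that cannot be told apart with a bounded number of indices \cite{CFI}.
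Their construction has given lower bounds for exact counting \cite{DW} and for approximating NP-hard optimization problems \cite{AD}.
We know of no earlier bound of this kind for approximating the magnetization of a ferromagnet.

Here we find the limiting worst-case error of the best deterministic, label-independent scheme with $k$ site indices, at bounded degree and bounded couplings.
For ferromagnets in non-negative fields it is half the Bethe spontaneous magnetization, as long as $k$ grows but stays below a constant times $\ln N$.
For couplings and fields of both signs it is the full Bethe spontaneous magnetization, as long as $k$ grows but $k=o(N)$.
The ferromagnetic case is the main result.
We compute the exponentially small effect of a Cai--F\"urer--Immerman twist on a correlation function, and magnify it until it decides whether the system is ordered.
The magnification adapts the relay networks of Moore and Shannon \cite{MS}, with ordered expanders as amplifying elements in the manner of Sly's phase gadgets \cite{Sly,SlySun}.
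It works at every temperature below the Bethe critical temperature.
The same construction gives limits for adjacent-spin correlations and for critical points.

\section{Description of the multipoint corrections}
A model $\G$ is a finite set of sites with the Hamiltonian
\begin{equation}
H=-\sum_{\langle ij\rangle}J_{ij}S_iS_j-\sum_ih_iS_i,\qquad S_i=\pm1 .
\end{equation}
A bond is a pair with $J_{ij}\neq0$, and $m_i=\langle S_i\rangle$.
We fix an inverse temperature $\beta>0$ and an integer $\Delta\ge3$, and put $t=\tanh\beta$.
Let $\mathcal A$ be the class of models with degree at most $\Delta$, $|J_{ij}|\le1$ and arbitrary real fields.
Let $\mathcal F\subset\mathcal A$ consist of the models with $J_{ij}\ge0$ and $h_i\ge0$.
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\beta$ and $\Delta$, and they may change from line to line.

Belief propagation iterates the following update of the magnetization of $j$ in the absence of $i$:
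\begin{equation}
M_j^{(i)}\leftarrow\tanh\Big\{\beta h_j+\sum_{l\neq i}\artanh\big(\tanh(\beta J_{jl})M_l^{(j)}\big)\Big\}.\label{BP}
\end{equation}
On the $\Delta$-regular tree with $J=1$, $h=0$ and plus boundary spins, it reduces to
\begin{equation}
w_0=\infty,\qquad w_{r+1}=(\Delta-1)\phi(w_r),\qquad \phi(y)=\artanh(t\tanh y).
\end{equation}
The sequence $w_r$ decreases to a limit $w_*$. We write
\begin{equation}
\bar m_r=\tanh\big(\Delta\phi(w_r)\big),\qquad m_*=\lim_{r\to\infty}\bar m_r,\qquad \mu=\tanh w_* .
\end{equation}
The spontaneous magnetization $m_*$ and its cavity version $\mu$ are positive exactly when $(\Delta-1)t>1$.
Since $\phi(\infty)=\beta$ and $\phi(y)\le ty$ for $y\ge0$, we also have
\begin{equation}
\bar m_r\le\Delta\beta\,\big((\Delta-1)t\big)^r.\label{decay}
\end{equation}

We now define a class of schemes that is wide enough to contain the corrections to (\ref{BP}).
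Consider real functions $F(\G;i_1,\dots,i_k)$ of a model and $k$ of its sites.
Let $\Q_k$ be the smallest set of such functions that contains $\delta_{i_ai_b}$, $J_{i_ai_b}$ and $h_{i_a}$ and is closed under two operations:
\begin{itemize}
\item[(R1)] applying an arbitrary real function to the values of a finite or infinite family of members;
\item[(R2)] summing over all values of one of the $k$ indices.
\end{itemize}
A \emph{$k$-index scheme} is a member $F$ of $\Q_k$.
It estimates $m_i$ by $F(\G;i,\dots,i)$, or $\langle S_iS_j\rangle$ by $F(\G;i,j,\dots,j)$.
An index may be reused any number of times, so a scheme can follow loops of any length.
Rule (R1) includes limits, derivatives with respect to auxiliary parameters, and resummations.
There is no bound on the running time.
Apart from the infinite families, this is the tensor language of Geerts and Reutter, who relate it to the $(k-1)$-dimensional Weisfeiler--Leman test \cite{GR}.

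Three facts follow from the definition.
First, indices can be permuted, and they can be identified by summing against a $\delta$.
Second, suppose that we mark $q$ sites, switch off some of their bonds and add fields to them, where the added fields may depend on the couplings among the marked sites.
Evaluating $F\in\Q_k$ on the modified model gives a member of $\Q_{k+q}$.
Indeed, we substitute the modified $J$ and $h$ throughout the construction of $F$ and leave the $q$ new indices untouched.
Third, let $k\ge3$ and suppose that the ball of a given radius around $i$ has fewer than $k$ sites.
Then any label-independent function of this ball is given by a member of $\Q_k$.
Distances can be found with three indices, and we average the function over all enumerations of the ball.

From now on, iterations use parallel updates, possibly damped, and start from constants or from quantities already computed.
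The update (\ref{BP}) uses three indices.
The algorithm of \cite{Ohzeki} next computes the cavity correlations
\begin{equation}
C^{(i)}_{j,j_1,\dots,j_q}=\beta^{-q}\frac{\partial^qM_j^{(i)}}{\partial h_{j_1}\cdots\partial h_{j_q}}
\end{equation}
among the neighbors of $i$.
This requires at most $\Delta+1$ marked sites, whether we differentiate the result of (\ref{BP}) or iterate the differentiated update.
The corrected update and the final estimates are built from sums over subsets of the neighbors of one site at a time, and need no further indices.
Thus the algorithm, \emph{with the correlations of all orders included}, is a $(\Delta+4)$-index scheme.
The same is true if the consistency equations are not linearized in the correlations.
Each level of the recursion of \cite{MR,RWK} marks one more site and its neighbors, so depth $r$ needs at most $(\Delta+1)r+3$ indices.

A run with random initial values or sequential updates is covered whenever it reaches the same result as such a parallel run.
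Methods that depend essentially on randomness or on labels are not covered.

\section{Limit of the systematic improvement}
For $\mathcal C=\mathcal F$ or $\mathcal A$, the least worst-case error of a $k$-index scheme is
\begin{equation}
\E_{\mathcal C}(k,N)=\inf_{F\in\Q_k}\ \sup_{\G\in\mathcal C,\ |\G|\le N}\ \max_i\big|F(\G;i,\dots,i)-m_i\big|,
\end{equation}
where $|\G|$ is the number of sites.

\begin{theorem}\label{main}
Fix $\Delta\ge3$ and $\beta>0$. There are constants $c,C>0$ with the following properties.
\begin{itemize}
\item[(a)] If $k\to\infty$ and $k\le c\ln N$, then $\E_{\mathcal F}(k,N)\to m_*/2$.
\item[(b)] If $k\to\infty$ and $k/N\to0$, then $\E_{\mathcal A}(k,N)\to m_*$.
\item[(c)] If $(\Delta-1)t<1$, then $e^{-Ck}\le\E_{\mathcal F}(k,N)\le\E_{\mathcal A}(k,N)\le Ce^{-ck}$ for $k\ge2$ and $N\ge Ck$.
\end{itemize}
\end{theorem}

With more than $N$ indices we can enumerate the whole model and the error is zero.
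Hence the number of indices needed to beat the value in (b), when $m_*>0$, is linear in $N$.

We call two models \emph{$k$-equivalent} if $\sum_iF(\G;i,\dots,i)$ takes the same value on both for every $F\in\Q_k$.
They then have the same number of sites.
On one of them, the error of any $k$-index scheme is at least half the difference of their mean magnetizations.
This remains true if the absolute error is averaged over the sites.
The lower bound in (a) therefore follows from the first of the next two examples.

\begin{theorem}\label{ferro}
Let $(\Delta-1)t>1$. There is a constant $C$ such that, for every $\epsilon>0$ and all sufficiently large $k$, the following pairs of models exist.
Each model has degree at most $\Delta$, $J_{ij}=1$ on all bonds, and at most $e^{Ck}$ sites.
\begin{itemize}
\item[(a)] Two $k$-equivalent models in the same uniform field $h>0$, of the order of the inverse number of sites, whose mean magnetizations are at least $m_*-\epsilon$ and at most $\epsilon$.
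\item[(b)] Two models in zero field, each with a marked bond $ij$, on which every $k$-index scheme gives the same estimate of $\langle S_iS_j\rangle$. The true values are at least $(t+\mu^2)/(1+t\mu^2)-\epsilon$ and at most $t+\epsilon$.
\end{itemize}
\end{theorem}

In both pairs the two limiting values are those of the ordered and the paramagnetic Bethe solutions.
A $k$-index scheme thus cannot even decide which of the two solutions describes the quantity asked for.
The second pair concerns the correlation that is matched to the data in the inverse problem.

\begin{theorem}\label{crit}
There is an absolute constant $C$ such that, for every $k$, there are two decorations of the bonds of the square lattice with the following properties.
Each has at most $Ck$ sites per original bond, degree at most $4$, and $J_{ij}=1$.
On every finite torus, at every temperature and in every uniform field, the two models are $k$-equivalent.
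The critical inverse temperatures of the infinite lattices differ by at least $e^{-Ck}$.
\end{theorem}

We first prove the upper bounds and then build the examples.
Four auxiliary calculations are placed in the Appendices.

\subsection{Local schemes}
The following lemma, with (\ref{decay}), gives all the upper bounds in Theorem \ref{main}.
Its first scheme is Weitz's recursion \cite{Weitz,ZLB}, averaged so that it does not depend on labels.
The second uses the GHS inequality to control boundary conditions, an idea used on trees in \cite{DM}.

\begin{lemma}\label{local}
For every $r\ge0$ there is a scheme with $(\Delta+1)r+2$ indices whose error on $\mathcal A$ is at most $\bar m_r$.
There is also a scheme with $\Delta^{r+2}$ indices whose error on $\mathcal F$ is at most $\bar m_r/2$.
\end{lemma}

\begin{proof}
Put $y_i=\artanh m_i$, and order the neighbors of $i$ as $j_1,\dots,j_d$.
Form $\G_l$ by switching off the bonds of $i$ and adding the field $J_{ij_a}$ at $j_a$ for $a<l$ and the field $-J_{ij_a}$ at $j_a$ for $a>l$.
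The ratio $Z(S_i=1)/Z(S_i=-1)$ telescopes if we reverse the influence of $S_i$ on one neighbor at a time. This gives the exact identity
\begin{equation}
y_i(\G)=\beta h_i+\sum_{l=1}^d\phi_l\big(y_{j_l}(\G_l)\big),\qquad
\phi_l(y)=\artanh\big(\tanh(\beta J_{ij_l})\tanh y\big).\label{weitz}
\end{equation}
We define intervals $I_r(\G,i)$ that contain $y_i$.
The interval $I_0$ has center $\beta h_i$ and half-length $\beta\sum_j|J_{ij}|$.
To obtain $I_r$, insert $I_{r-1}(\G_l,j_l)$ into (\ref{weitz}) and average the resulting endpoints over the $d!$ orderings.
Each level marks at most $\Delta+1$ sites, so the endpoints use at most $(\Delta+1)r+2$ indices.
They do not depend on the fields at distance greater than $r$ from $i$.

We have $|\phi_l'|\le\phi'$, and $\phi'$ is even and decreasing in $|y|$.
Hence $\phi_l$ maps an interval of half-length $w$ to one of half-length at most $\phi(w)$.
The site $j_l$ has degree at most $\Delta-1$ in $\G_l$.
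By induction, $I_r$ has half-length at most $d\,\phi(w_r)$.
The same argument shows that $\tanh I_r$ has half-length at most $\bar m_r$. Its midpoint is the first scheme.

Now take $\G\in\mathcal F$, and let $B$ be the ball of radius $r$ around $i$.
Let $\psi(x)$ be the magnetization at $i$ of the model restricted to $B$, with the vector of fields $x$.
Put $b_j=\sum_{l\notin B}J_{jl}$ for $j\in B$.
Griffiths' inequalities \cite{Griffiths} give $\psi(h)\le m_i\le\psi(h+b)$.
By the GHS inequality \cite{GHS}, all second derivatives of $\psi$ are non-positive for $x\ge0$. Therefore
\begin{equation}
\psi(h+b)-\psi(h)\le\psi(b)-\psi(0)=\psi(b).
\end{equation}
Apply the first construction with zero field in $B$ and the field $\pm K$ outside.
The interval $I_r$ depends neither on $K$ nor on the sign.
Letting $K\to\infty$ shows that $\tanh I_r$ contains $\pm\psi(b)$, so $\psi(b)\le\bar m_r$.
The estimate $(\psi(h)+\psi(h+b))/2$ thus has error at most $\bar m_r/2$.
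It is a function of the ball of radius $r+1$, which has fewer than $\Delta^{r+2}$ sites.
\end{proof}

\subsection{Twisted models}
We use a version of the parity gadget of \cite{CFI}.
It comes in two forms, labeled by a parity $p\in\Ft$, and is attached to four pairs of boundary spins $(s_l^0,s_l^1)$, $l=1,\dots,4$.
All its couplings equal $1$, its internal sites have degree at most $3$, and it adds one bond to each boundary spin.
Exchanging the two spins of any one pair turns each form into the other.
Give each bond the weight $1+tSS'$ and average over the internal spins in zero field.
In \ref{appA} we describe the gadget and show that the result is
\begin{equation}
\Phi_p(s)=\Psi(s)+(-1)^p\,\gamma\prod_{l=1}^4\frac{s_l^0-s_l^1}{2}.\label{gadget}
\end{equation}
Here $\Psi$ is invariant under the exchange in each pair, and $\gamma$ is a polynomial in $t$.
We also show that, for any given $t\in(0,1)$, the gadget can be chosen with $\gamma\ne0$.

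Consider a system of equations over $\Ft$, each involving four distinct variables.
A \emph{template} for it is a model whose sites are divided into a \emph{frame} and one set $V_e$ for each variable $e$.
Each $V_e$ has an involution, called its swap, which preserves all couplings and fields when the other sites are held fixed.
For each of its four variables $e$, an equation specifies a pair of sites of $V_e$ that are exchanged by the swap.
Given a parity $p_\alpha$ for each equation $\alpha$, we attach a gadget of that parity to the four pairs of $\alpha$.
All internal sites of the gadgets receive the same field. We call the result $\G_p$.

For a set $U$ of equations, let $\partial U$ be the set of variables that occur an odd number of times in $U$.

\begin{lemma}\label{equiv}
Suppose that $|\partial U|\ge\lambda|U|$ whenever $|U|\le R$, where $0<\lambda\le1$ and $\lambda R\ge16k$.
Then all the models $\G_p$ are $k$-equivalent.
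Moreover, each $F\in\Q_k$ has the same value in all of them at every tuple of frame sites.
\end{lemma}

This is the standard argument of \cite{CFI,AD}, and we prove it for our class of schemes in \ref{appB}.
Its hypothesis is preserved when we take a disjoint union of any number of copies of the system.

A \emph{wire} is a model with $J=1$ on all bonds, zero field and degree at most $\Delta$, with two terminals $a,b$ of degree one that are joined by a path.
Its \emph{strength} is $\tau=\langle S_aS_b\rangle\in(0,1)$.
Summing out its interior leaves a weight proportional to $1+\tau S_aS_b$.
Strengths multiply when wires are joined in series, and a single bond has strength $t$.

\begin{lemma}\label{seed}
Suppose that $\gamma\ne0$.
For every $k$ there are two wires of degree at most $3$ with $O(k)$ sites, obtained from one template that satisfies Lemma \ref{equiv}, whose strengths obey
\begin{equation}
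\tau_0,\tau_1\ge t^{d_0},\qquad |\ln(\tau_0/\tau_1)|\ge e^{-Ck}.
\end{equation}
The integer $d_0$ depends only on the gadget.
For a fixed gadget the wires do not depend on $t$, and $C$ is uniform on compact subsets of $(0,1)$ on which $\gamma$ has no zero.
\end{lemma}

\begin{proof}
There is a $\lambda\in(0,1]$ such that, for all large $n$, some $4$-regular graph $\Gamma$ on $n$ vertices has at least $\lambda|U|$ edges leaving each set $U$ of at most $n/2$ vertices \cite{Bollobas}.
Take $n=O(k)$ with $\lambda n\ge32k$.
The vertices of $\Gamma$ are the equations and its $2n$ edges are the variables, so Lemma \ref{equiv} applies.
Each $V_e$ is a single pair $(s_e^0,s_e^1)$, shared by the gadgets at the two ends of $e$.

Choose two edges $e_1,e_2$ at a common vertex.
The frame has four sites: $a'$ is joined to $a$ and to both spins of $e_1$, and $b'$ is joined to $b$ and to both spins of $e_2$.
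The first wire has all parities zero, and the second has exactly one parity equal to one.
A path of bounded length through one gadget joins $a$ to $b$, so Griffiths' inequalities give $\tau_0,\tau_1\ge t^{d_0}$.

Averaging over $a'$ gives the weight $T_a=1+t^2S_a(s^0_{e_1}+s^1_{e_1})+t^2s^0_{e_1}s^1_{e_1}$, and likewise $T_b$.
Both are invariant under all swaps.
Up to a common factor, the partition function with fixed terminals is
\begin{equation}
Z_p(S_a,S_b)=\sum_sT_aT_b\prod_\alpha\Phi_{p_\alpha}.
\end{equation}
Expand the product by (\ref{gadget}), and consider the term that takes the second summand on a set $U$ of vertices.
It is odd under the swap of any edge leaving $U$, and then its sum vanishes.
Since $\Gamma$ is connected, only the empty set and the full set survive.
For the full set, only the $2^{2n}$ configurations in which every pair disagrees contribute, and there $T_a=T_b=1-t^2$. Hence
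\begin{equation}
Z_p(S_a,S_b)=Z_*(S_a,S_b)+(-1)^{\sum_\alpha p_\alpha}(4\gamma)^n(1-t^2)^2,\label{twist}
\end{equation}
where $Z_*$ does not depend on $p$.

The last term of (\ref{twist}) does not depend on the terminals.
The two wires therefore have the same value of $\sum S_aS_bZ_p(S_a,S_b)$.
If $Z^{(0)}$ and $Z^{(1)}$ are their total partition functions, it follows that $\tau_0/\tau_1=Z^{(1)}/Z^{(0)}$.
These two numbers differ by $8|4\gamma|^n(1-t^2)^2$, and each is at most $e^{O(n)}$.
This proves the bound and its uniformity.
\end{proof}

Put the field $1$ on the frame site $a$ in both wires.
Then $m_b=t\tau_0$ in one and $m_b=t\tau_1$ in the other, while Lemma \ref{equiv} forces equal estimates at $b$.
This proves the lower bound in Theorem \ref{main}(c).

\subsection{Ferromagnets below the Bethe critical temperature}
In this subsection $(\Delta-1)t>1$.
We need graphs that act as a single large spin with many points of attachment.
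They are obtained in \ref{appC} from a theorem of Montanari, Mossel and Sly \cite{MMS}.

\begin{lemma}\label{block}
Fix $q$. For all large even $n$ there is a graph $X_n$, called a block, with $n-O_q(1)$ sites, degree at most $\Delta$, and $q$ marked sites of degree $\Delta-1$, called ports.
For $J=1$ and $h=0$, its mean spin and its port spins converge jointly in law, as $n\to\infty$, to $(m_*\sigma,s_1,\dots,s_q)$.
Here the phase $\sigma$ is a uniform sign and, given $\sigma$, the $s_j$ are independent with mean $\mu\sigma$.
\end{lemma}

The next lemma is the central step.
It turns the small difference in Lemma \ref{seed} into a large one without increasing the degree.

\begin{lemma}\label{amp}
For every $k$ there are two wires $W_+,W_-$ with at most $e^{Ck}$ sites, obtained from one template that satisfies Lemma \ref{equiv}, whose strengths obey $\tau_+\ge c$ and $\tau_-\le e^{-k}$.
\end{lemma}

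\begin{proof}
We first build an amplifier.
Choose $q$ with $t^2q\mu^4\ge4$.
By Lemma \ref{block} there is a fixed block $X$ with ports $s_0,\dots,s_q$ such that
\begin{equation}
\kappa=t^2\sum_{j=1}^q\langle s_0s_j\rangle_X^2>2 .
\end{equation}
Given a wire of strength $\tau$, take two copies of $X$.
For $1\le j\le q$, identify the terminals of a copy of the wire with the $j$th ports of the two blocks.
Attach a new terminal to each of the two ports $s_0$ by a single bond.
The result is again a wire.
Expanding $\prod_j(1+\tau s_js_j')$ gives its strength as
\begin{equation}
f(\tau)=t^2\,\frac{\sum_A\tau^{|A|}\langle s_0s_A\rangle_X^2}{\sum_A\tau^{|A|}\langle s_A\rangle_X^2},
\qquad A\subset\{1,\dots,q\},\quad s_A=\prod_{j\in A}s_j .
\end{equation}
Odd moments vanish, so $f$ is an odd rational function with $f'(0)=\kappa$, and $\tau f'(\tau)/f(\tau)=1+O(\tau^2)$.
We can therefore fix $\tau_*\in(0,1)$ such that
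\begin{equation}
f(\tau)\ge2\tau,\qquad\frac{d\ln f}{d\ln\tau}\ge1-\frac{\tau}{8\tau_*}\qquad(0<\tau\le\tau_*).\label{gain}
\end{equation}

Take a pair of wires with $\tau_+>\tau_-$, and put $\eta=\ln(\tau_+/\tau_-)$.
We \emph{normalize} the pair as follows.
As long as $\tau_+\le t\tau_*$, apply the amplifier to both wires.
Then, as long as $\tau_+>\tau_*$, append a bond to both.
At the end $t\tau_*<\tau_+\le\tau_*$.
If the initial $\tau_+$ is bounded below by a constant, then the number of operations is bounded by a constant.

Appending a bond does not change $\eta$.
By (\ref{gain}), an amplification multiplies $\eta$ by at least $1-\tau_+/(8\tau_*)$.
The values of $\tau_+$ at which we amplify are at most $\tau_*$ and at least double each time, so their sum is at most $2\tau_*$.
Hence a whole normalization multiplies $\eta$ by at least $3/4$.

Start from the pair in Lemma \ref{seed} and normalize it.
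In one round, replace each wire by two copies of itself in series, and normalize again.
The series connection doubles $\eta$ and leaves $\tau_+>(t\tau_*)^2$.
A round therefore multiplies $\eta$ by at least $3/2$, and the number of sites by at most a constant.
Initially $\eta\ge e^{-Ck}$, so after $O(k)$ rounds we have $\eta\ge k$ with $e^{O(k)}$ sites.

The same operations were applied to both wires.
They thus differ only in the parities inside the copies of the initial wire, and all the added sites belong to the frame.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ferro}]
Choose an even $n=e^{O(k)}$ so large that the wires of Lemma \ref{amp} have $o(n)$ sites as $k\to\infty$.

For (a), fix $\theta>0$ and integers $L$ and $q$.
Place $L$ copies of a block $X_n$ with $2q$ ports in a row.
Join each two consecutive blocks by $q$ wires, using distinct ports.
Use $W_+$ throughout in one model and $W_-$ throughout in the other, and apply the uniform field $h=\theta/(\beta n)$.
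The two models are $k$-equivalent by Lemma \ref{equiv}.
For large $k$ they have at most $(L+1)n\le e^{Ck}$ sites, with $C$ independent of $\theta$, $L$ and $q$.

The field on the interiors of the wires changes the energy by $o(1)$, and these sites contribute $o(1)$ to the mean magnetization.
We may thus replace each wire by its weight $1+\tau ss'$.
What remains is the law of $L$ independent blocks, reweighted by a positive continuous function of their mean spins and ports.
By Lemma \ref{block}, the mean magnetization is, up to $o(1)$, the expectation of $m_*L^{-1}\sum_l\sigma_l$ under the weight
\begin{equation}
\exp\Big(\theta m_*\sum_{l=1}^L\sigma_l\Big)\prod_{l=1}^{L-1}\big(1+\tau\mu^2\sigma_l\sigma_{l+1}\big)^q .\label{chain}
\end{equation}
The error is uniform in $\tau\in[0,1]$, because the weights are polynomials of fixed degree in $\tau$ and (\ref{chain}) is bounded away from zero.

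For $\tau=\tau_-\to0$ the expectation tends to $m_*\tanh(\theta m_*)$.
For $\tau=\tau_+\ge c$ it tends to $m_*\tanh(L\theta m_*)$ as $q\to\infty$, uniformly in $k$.
Choose $\theta$ small, then $L$ large, then $q$ large, and finally $k$ large. This proves (a).

For (b), join two blocks by $q$ wires in zero field, and keep one more port in each block, called $i$ and $j$.
Their correlation is
\begin{equation}
D_{ij}=\mu^2\tanh\big(q\artanh(\tau\mu^2)\big)+o(1).
\end{equation}
It is close to $\mu^2$ for $W_+$ and large $q$, and it tends to zero for $W_-$.
Adding the bond $ij$ changes it to $(t+D_{ij})/(1+tD_{ij})$.
Both $i$ and $j$ are frame sites, so Lemma \ref{equiv} completes the proof.
\end{proof}

Together with Lemma \ref{local}, this proves Theorem \ref{main}(a).
When $(\Delta-1)t\le1$ we have $m_*=0$, and both (a) and (b) follow from Lemma \ref{local} alone.

\subsection{Critical points}
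\begin{proof}[Proof of Theorem \ref{crit}]
Fix a gadget with $\gamma\ne0$ at $t=1/2$.
The polynomial $\gamma(t)$ has finitely many zeros.
Put $t_c=\sqrt2-1$, and choose an integer $\ell\ge1$ so large that $\gamma$ has no zero in $[t_c^{1/\ell},1)$.
Append $\ell$ bonds to each wire of Lemma \ref{seed}, and use the two resulting wires to replace the bonds of the square lattice.
Lemma \ref{equiv} gives the equivalence on every torus, at every temperature and in every uniform field.

Summing out the decorations in zero field leaves the square-lattice model with bond weight $1+t^\ell\tau_x(t)SS'$, where $x=0,1$.
By Onsager's solution \cite{Onsager}, its critical point is given by $t^\ell\tau_x(t)=t_c$.
The left side is strictly increasing by Griffiths' inequalities, and it lies between $t^{\ell+d_0}$ and $t^\ell$.
Both critical points therefore lie in the interval $[t_c^{1/\ell},t_c^{1/(\ell+d_0)}]$, which does not depend on $k$.

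On this interval $|\ln(\tau_0/\tau_1)|\ge e^{-Ck}$.
The $\beta$-derivative of a strength is a sum of covariances, one for each bond, so the derivative of $\ln(t^\ell\tau_x)$ is $O(k)$ there.
By the mean value theorem, the two critical values of $\beta$ differ by at least $e^{-Ck}/O(k)$.
Increasing $C$ finishes the proof.
\end{proof}

\subsection{Couplings of both signs}
It remains to prove the lower bound in Theorem \ref{main}(b) for $(\Delta-1)t>1$.
We combine the unsatisfiable linear systems used by Atserias and Dawar \cite{AD} with the blocks above.
We then pass from the free energy to a magnetization by interpolation, a device also used in hardness proofs for observables \cite{GSV}.
The following standard fact is proved in \ref{appD}.

\begin{lemma}\label{xor}
For every integer $A\ge6$ there are $D$ and $c_A>0$ such that, for all large $n$, there is a system of $\nu$ equations in $n$ variables with $An\le\nu\le2An$ and the following properties.
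Each equation has four distinct variables, and each variable occurs at most $D$ times.
We have $|\partial U|\ge|U|$ whenever $|U|\le c_An$.
For some vector $p$ of right-hand sides, every assignment violates at least $\nu/4$ equations.
\end{lemma}

Take such a system with $n=O(k)$ and $c_An\ge16k$. The constant $A$ is chosen below.
Exchanging the names of the two gadgets if necessary, we assume that $\gamma>0$.

Each $V_e$ contains two copies of a fixed block with $D+D'$ ports, and the swap exchanges the copies.
We join $D'$ pairs of corresponding ports by bonds with $J=-1$.
For each occurrence of $e$ in an equation, we take another pair of corresponding ports and attach a new site to each by a bond with $J=1$.
These two new sites belong to $V_e$ and form the boundary pair of the gadget. They have degree two.
Once $D$ and $D'$ are fixed, we choose the block so large that the probability of each configuration of its ports is within a factor $2$ of the limit in Lemma \ref{block}.

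We first show that the free energies of $\G_0$ and $\G_p$ differ extensively in zero field.
Up to a common factor and a further factor between $4^{-n}$ and $4^n$, the partition function of $\G_p$ is
\begin{equation}
\sum_{\sigma\in\{\pm1\}^{2n}}\ \prod_e\big(1-t\mu^2\sigma_e^0\sigma_e^1\big)^{D'}\prod_\alpha\bar\Phi_{p_\alpha}(\sigma),\label{phases}
\end{equation}
and similarly for $\G_0$.
Here $\bar\Phi$ is the average of (\ref{gadget}) over independent boundary spins with means $t\mu\sigma_e^0$ and $t\mu\sigma_e^1$.
It has the form (\ref{gadget}) again, with $\gamma$ replaced by $\bar\gamma=\gamma(t\mu)^4$.
Its values are positive, and the ratio $\rho$ of the largest to the smallest depends only on $\beta$ and $\Delta$.
Choose $D'$ such that
\begin{equation}
\Big(\frac{1+t\mu^2}{1-t\mu^2}\Big)^{D'}\ge\rho^D .
\end{equation}
Reversing one phase in an agreeing pair then never decreases a term of (\ref{phases}).
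So the largest term is attained with $\sigma_e^0=-\sigma_e^1=(-1)^{x_e}$ for all $e$.

On these configurations the swap-invariant part of $\bar\Phi$ is a constant $\bar\Psi>\bar\gamma$.
An equation contributes $\bar\Psi+\bar\gamma$ if $x$ satisfies it, and $\bar\Psi-\bar\gamma$ otherwise.
In $\G_0$ the assignment $x=0$ satisfies all equations, whereas in $\G_p$ at least $\nu/4$ always fail.
Since (\ref{phases}) has $4^n$ terms,
\begin{equation}
\ln Z(\G_0)-\ln Z(\G_p)\ge\frac{An}{4}\ln\frac{\bar\Psi+\bar\gamma}{\bar\Psi-\bar\gamma}-3n\ln4\ge n\label{gap}
\end{equation}
for a large constant $A$.
This choice is possible because $\bar\Psi$ and $\bar\gamma$ do not depend on $A$.

Next, apply a field $h$ to the $8\nu$ boundary spins.
If all of them equal $+1$, then $\Phi_0=\Phi_1$, so the partition functions restricted to this event coincide.
In either model the event has probability at least $(1+e^{-2\beta(h-2)})^{-8\nu}$.
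At some constant $h=h_0$, the left side of (\ref{gap}) is therefore at most $n/2$.
Now $\partial_h\ln Z$ is $\beta$ times the total magnetization of the boundary spins.
Hence there are an $h\in[0,h_0]$ and a boundary pair $(s^0,s^1)$ for which $\langle s^0+s^1\rangle$ differs between the two models by at least $n/(8\beta h_0\nu)\ge c$.
We keep this value of $h$.

Join a new frame site $a$ to $s^0$ and $s^1$ with a small constant coupling $J_0$.
Summing out all the other spins gives $S_a$ a weight proportional to $e^{\xi S_a}$, where
\begin{equation}
\xi=\frac12\ln\frac{\langle e^{\beta J_0(s^0+s^1)}\rangle}{\langle e^{-\beta J_0(s^0+s^1)}\rangle}
=\beta J_0\langle s^0+s^1\rangle+O(J_0^3).
\end{equation}
The remainder is uniform because $|s^0+s^1|\le2$.
For small $J_0$, the values $\xi_0$ and $\xi_p$ in the two models thus differ by at least a constant.
Set $\beta h_a=-(\xi_0+\xi_p)/2$ in both models.
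The weights of $S_a$ become $e^{\pm\zeta S_a}$, with opposite signs in the two models and $\zeta\ge c$.

Finally, take a block with $q$ ports and between $N/3$ and $N/2$ sites.
Join each port, by a bond with $J=1$, to the site $a$ of its own copy of the structure above.
The $q$ copies have $O(qk)=o(N)$ sites in total.
The two resulting models belong to $\mathcal A$, have at most $N$ sites, and are $k$-equivalent by Lemma \ref{equiv}.
Each port spin $s$ receives the weight $1\pm ts\tanh\zeta$.
By Lemma \ref{block}, the mean magnetizations are
\begin{equation}
\pm m_*\tanh\big(q\artanh(t\mu\tanh\zeta)\big)+o(1).
\end{equation}
Since $q$ is arbitrary, $\liminf\E_{\mathcal A}(k,N)\ge m_*$.
This completes the proof of Theorem \ref{main}. \qed

\section{Discussion}
The consistency equations from which \cite{MR,Ohzeki} start are exact, but the cavity correlations that enter them must be estimated.
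Below the Bethe critical temperature, no estimate with a bounded number of indices removes the worst-case error.
This covers the multipoint algorithm of \cite{Ohzeki} at all orders, run as in Section 2.
To improve on the values in Theorem \ref{main} by a fixed amount, the nested correction needs a depth of order at least $\ln N$ for ferromagnets and at least $N$ for general couplings.
Up to those scales, following long loops gives no asymptotic gain over a local computation.
Above the Bethe critical temperature, by contrast, $\Theta(\ln(1/\epsilon))$ indices are necessary and sufficient for an error $\epsilon$ at all system sizes.

These are statements about specially constructed graphs.
They do not conflict with the improvements observed on plain lattices \cite{Ohzeki} or on random graphs \cite{RWK}.
The ferromagnetic lower bound also rests on the symmetry of the schemes, and it cannot extend to all randomized algorithms \cite{JS,RW}.
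We do not know whether the range $k\le c\ln N$ in Theorem \ref{main}(a) is the best possible.
Our construction stops there because the twist in (\ref{twist}) has an exponentially small effect.
It would be interesting to decide whether $O(\ln N)$ indices suffice to approximate the magnetization of every ferromagnet of bounded degree.

\appendix
\section{Weight of the parity gadget}\label{appA}
Read the index $l$ modulo $4$.
The gadget of parity $p$ has internal sites $(l,x)$ and $(l,x,x')$ for $x,x'\in\Ft$.
It also has two sites $z'$ and $z''$ for each $z\in\Ft^4$ with $z_1+\dots+z_4=p$.
There are two kinds of links.
\begin{itemize}
\item The \emph{stems} join $s_l^x$ to $(l,x)$, join $(l,x)$ to $(l,x,0)$ and $(l,x,1)$, and join $z'$ to $z''$.
\item The \emph{spokes} join $(l,z_l,z_{l+1})$ to $z'$ for $l=1,2$, and to $z''$ for $l=3,4$.
\end{itemize}
Each of these internal sites has degree three.
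We replace every stem by a path of $\ell_1$ bonds and every spoke by a path of $\ell_2$ bonds.
For $g\in\Ft^4$, the map
\begin{equation}
s_l^x\mapsto s_l^{x+g_l},\quad(l,x)\mapsto(l,x+g_l),\quad(l,x,x')\mapsto(l,x+g_l,x'+g_{l+1}),\quad z\mapsto z+g\label{shift}
\end{equation}
extends along the paths to an isomorphism onto the gadget of parity $p+\sum_lg_l$.

In particular, the exchange in one pair interchanges $\Phi_0$ and $\Phi_1$.
So $\Psi=(\Phi_0+\Phi_1)/2$ is even and $(\Phi_0-\Phi_1)/2$ is odd under each exchange.
Any function of two spins that is odd under their exchange is a multiple of $s^0-s^1$.
This gives (\ref{gadget}), where $2\gamma$ is the value of $\Phi_0-\Phi_1$ at $s_l^0=1$, $s_l^1=-1$.

Averaging over the interior of a path of $\ell$ bonds gives $1+t^\ell SS'$.
Hence $\gamma=P(t^{\ell_1},t^{\ell_2})$ for a polynomial $P(u,v)$ that does not depend on $\ell_1$ or $\ell_2$.
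At $u=1$ each stem identifies its two ends.
Each $z$ then becomes a single spin, joined by spokes to the four spins $s_l^{z_l}=(-1)^{z_l}$.
It contributes $1+6v^2+v^4$ if $z$ has weight $0$ or $4$, $(1-v^2)^2$ if $z$ has weight $2$, and $1-v^4$ if $z$ has odd weight. Therefore
\begin{equation}
2P(1,v)=(1+6v^2+v^4)^2(1-v^2)^{12}-(1-v^4)^8=-32v^4+O(v^6).
\end{equation}
Thus $P$ is not the zero polynomial, and it cannot vanish on the product of two infinite sets.
For every $t\in(0,1)$ we can therefore choose $\ell_1,\ell_2\ge1$ with $\gamma\ne0$.

\section{Equivalence of the twisted models}\label{appB}
To prove Lemma \ref{equiv} it suffices to compare $\G_0$ with $\G_p$.
We identify sets with vectors over $\Ft$, so that $\partial$ is linear.
We write $p(U)=\sum_{\alpha\in U}p_\alpha$, and use the same notation for sums of an assignment over a set of variables.
For a set $Y$ of at most $4k$ variables, put
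\begin{equation}
\mathcal U(Y)=\{U:\ |U|\le R/2,\ \partial U\subset Y\}.
\end{equation}
Each member satisfies $|U|\le4k/\lambda\le R/4$, so $\mathcal U(Y)$ is a linear space.
Call an assignment $g\in\Ft^Y$ \emph{good} if $g(\partial U)=p(U)$ for all $U\in\mathcal U(Y)$.
This is the usual notion of local consistency for expanding systems; compare \cite{BW}.

The empty assignment is good, because $\mathcal U(\emptyset)=\{\emptyset\}$, and restrictions of good assignments are good.
A good $g$ on $Y$ also extends to a good assignment on any $Y'\supset Y$ with $|Y'|\le4k$.
To see this, consider the map $z+\partial U\mapsto g(z)+p(U)$ for $z\subset Y$ and $U\in\mathcal U(Y')$.
If $z=\partial U$, then $U\in\mathcal U(Y)$ and the value is zero.
So this map is a well-defined linear functional, and any linear extension of it to $\Ft^{Y'}$ is the required assignment.

Divide the sites into \emph{parts}: the frame, the sets $V_e$, and the interiors of the gadgets.
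To these we associate, respectively, no variable, the variable $e$, and the four variables of the equation.
For a $k$-tuple $\mathbf i$ of sites of $\G_0$, let $Y(\mathbf i)$ be the set of all variables associated with its entries. Then $|Y(\mathbf i)|\le4k$.

An assignment $g$ of all variables defines a map $\pi_g$, which applies the swap to $V_e$ when $g_e=1$, acts by (\ref{shift}) on the gadgets, and fixes the frame.
It is an isomorphism from $\G_0$ to the model with parities $\sum_{e\in\alpha}g_e$.
The image $\pi_g\mathbf i$ depends only on the restriction of $g$ to $Y(\mathbf i)$.
Suppose that this restriction is good and that an entry of $\mathbf i$ lies in the interior of the gadget $\alpha$.
Then $\{\alpha\}\in\mathcal U(Y(\mathbf i))$, so the new parity of this gadget is $p_\alpha$.
Hence $\pi_g\mathbf i$ is a tuple of sites of $\G_p$, with the same equalities, couplings and fields as $\mathbf i$.

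We claim that every $F\in\Q_k$ satisfies
\begin{equation}
F(\G_0;\mathbf i)=F(\G_p;\pi_g\mathbf i)\qquad\text{for all $\mathbf i$ and all good $g$ on $Y(\mathbf i)$.}\label{inv}
\end{equation}
We have just checked this for $\delta$, $J$ and $h$, and (R1) clearly preserves it.
Consider a sum over one index as in (R2).
Restrict $g$ to the variables associated with the other $k-1$ entries.
For each part separately, extend this restriction to a good assignment $g'$ that also covers the variables of that part.
The map $\pi_{g'}$ agrees with $\pi_g$ on the other $k-1$ entries, and it maps the part bijectively onto the corresponding part of $\G_p$.
By (\ref{inv}) for the summand, the sums over these two parts are equal.
Adding over all parts shows that (R2) preserves (\ref{inv}), and the claim follows.

For tuples of frame sites, (\ref{inv}) is the second assertion of the lemma.
The function $\sum_iF(\G;i,\dots,i)$ belongs to $\Q_k$ and does not depend on its indices, so (\ref{inv}) gives the first assertion too. \qed

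\section{Construction of the blocks}\label{appC}
We use the following results of \cite{MMS}.
Let $G_n$ be $\Delta$-regular graphs on $n$ vertices that converge locally to the regular tree.
Suppose that, for a fixed $\lambda>0$, at least $\lambda|U|$ edges leave each set $U$ of at most $n/2$ vertices.
Consider the Ising measure with $J=1$, $h=0$ and $(\Delta-1)t>1$, conditioned on $\sum_iS_i>0$.
\begin{itemize}
\item For each fixed radius, its marginal on the ball around a uniformly chosen vertex converges in probability, in total variation, to the marginal of the plus state of the tree (Theorem 2.4, part II).
\item The mean spin differs from its expectation by $o(1)$ in probability (Theorem 2.5). By the previous statement, this expectation tends to $m_*$.
\end{itemize}
Moreover, $\sum_iS_i=0$ has probability $o(1)$ in the unconditioned measure (Lemma 4.1 of \cite{MMS}).
Random regular graphs provide such a sequence for even $n$ \cite{Bollobas,MMS}.

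Choose $r\ge1$ with $\Delta(\Delta-1)^{r-1}\ge q$.
In each $G_n$ choose a vertex whose ball $B$ of radius $r$ is a tree, in such a way that the marginals on these balls converge.
By spin reversal, the mean spin and the spins of $B$ converge jointly under the unconditioned measure to a mixture over a uniform sign $\sigma$.
Given $\sigma$, the mean spin is $m_*\sigma$, and the spins of $B$ have a weight proportional to
\begin{equation}
\exp\Big(\beta\sum_{\langle ij\rangle\subset B}S_iS_j+\sigma w_*\sum_{j\ \mathrm{leaf\ of}\ B}S_j\Big).
\end{equation}
Deleting the bonds of $B$ multiplies the measure by the fixed positive function $\exp(-\beta\sum_{\langle ij\rangle\subset B}S_iS_j)$, up to normalization.
In the reweighted limit $\sigma$ is still uniform, and given $\sigma$ the leaves are independent with mean $\sigma\tanh w_*=\mu\sigma$.
The inner sites of $B$ are now isolated, and removing them changes the mean spin by $o(1)$.
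The remaining graph is $X_n$.
The leaves have degree $\Delta-1$ in it, and any $q$ of them serve as ports. This proves Lemma \ref{block}. \qed

\section{Construction of the linear system}\label{appD}
Choose $2An$ sets of four variables independently and uniformly.
The probability that some $u\le c_An$ of them cover fewer than $5u/2$ variables is at most
\begin{equation}
\sum_{1\le u\le c_An}\binom{2An}{u}\binom{n}{\lfloor5u/2\rfloor}\Big(\frac{5u}{2n}\Big)^{4u}
\le\sum_{1\le u\le c_An}\Big(C_A\sqrt{u/n}\Big)^u,
\end{equation}
where $C_A$ depends only on $A$.
This is less than $1/2$ for small $c_A$.
If $u$ equations cover at least $5u/2$ variables, then at least $2(5u/2)-4u=u$ variables occur exactly once, so $|\partial U|\ge|U|$.

Put $D=256A$, and delete every equation that contains a variable with more than $D$ occurrences.
A given variable of a given equation occurs in at most $8A$ other equations on average.
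By Markov's inequality, each equation is deleted with probability at most $32A/D=1/8$.
Hence more than half of the equations are deleted with probability at most $1/4$.
Some outcome therefore has the expansion property and keeps $\nu\ge An$ equations.

For uniformly random right-hand sides, Hoeffding's inequality shows that a fixed assignment violates fewer than $\nu/4$ equations with probability at most $e^{-\nu/8}$.
Since $2^ne^{-\nu/8}<1$ for $A\ge6$, a suitable $p$ exists. This proves Lemma \ref{xor}. \qed

\end{document}
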